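# The best ROC curve attainable in polynomial time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The theory of tree-based ranking shows that the optimal ROC curve can be learned when the level sets of the regression function belong to a simple class. We ask whether it can be learned efficiently when they are half-spaces, and determine the best curve that a polynomial-time algorithm can guarantee. This curve has at most two linear pieces, whose slopes are read off the optimal curve at a single point. It is the diagonal whenever the optimal curve is differentiable, even if the optimal AUC is arbitrarily close to one. The lower bound holds for all efficient algorithms under a sparse-secret Learning With Errors (LWE) assumption, and unconditionally for statistical query algorithms. Standard LWE already excludes inverse-polynomial accuracy. For orthogonal splits, we prove a superpolynomial statistical query lower bound for comb-shaped trees, that is, for probabilistic decision lists.**

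***Index Terms*—Bipartite Ranking, ROC Curve, Nested Half-Spaces, Probabilistic Decision Lists, Learning With Errors, Statistical Queries.**

## I. INTRODUCTION

In bipartite ranking, one observes instances with binary labels and seeks an order on the input space which puts positive instances first. The best order is that of the regression function $\eta$, so the task is to recover all its level sets at once. Clémençon and Vayatis [1] built the TreeRank algorithm on this observation. They proved convergence to a smooth optimal ROC curve, in sup norm, when the candidate splits form a suitable VC class containing the level sets (see also [2]). Each split solves an exact optimization problem. They note the computational cost of linear splits, and observe that orthogonal splits fail on an oblique example [1, Remark 12 and Section VI].

This leaves a basic question. If every level set of $\eta$ is a half-space, can *some* algorithm approach the optimal ROC curve in time polynomial in the dimension? The NP-hardness of empirical AUC maximization [3] does not answer it, since that result concerns arbitrary labels and linear scoring functions. Several results suggest a positive answer. Half-spaces are learnable under random label noise [4], monotone Lipschitz single-index models are learnable [5], and Kalai [6] gave an efficient algorithm for all Lipschitz functions on the ball whose level sets are half-spaces.

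In this paper, we show that the answer is negative and identify exactly what can be attained. To each optimal curve $\mathrm{ROC}^*$, apart from one boundary case, we associate an explicit broken line $\mathrm{ROC}^\circ$. A polynomial-time algorithm approaches $\mathrm{ROC}^\circ$ uniformly. Under a sparse-secret LWE assumption, none can be guaranteed to exceed it anywhere by a constant, whatever form of scoring function it outputs. Under the smoothness condition of [1], $\mathrm{ROC}^\circ$ is the curve of random guessing. We also treat probabilistic decision lists. Kearns and Schapire [7] learned these under an ordering condition on the leaves, and to our knowledge the general case has remained open. We show that it is hard for statistical query algorithms.

The closest earlier work concerns classification with Massart noise, where only *one* level set has to be a half-space. With noise rate at most $\rho$, error $\rho+\varepsilon$ is attainable [8], [9]. Diakonikolas and Kane [10] proved statistical query lower bounds, which Nasser and Tiegel [11] made tight. The instance of [11] has a three-valued regression function, and essentially gives that special case of our Theorem 4(ii). However, lattice reduction can defeat such bounds for distributions made of thin layers [12], so reductions which cover all algorithms matter. The known ones exclude error below a constant multiple of $\rho$ [13], or concern agnostic learning [14], [15]. They do not control the other level sets of $\eta$. Our main tool is an encoding which erases its message almost perfectly on an event that the encoder cannot observe. It lets us prescribe all the level sets and the entire optimal curve.

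Section II describes the model and Section III states the main results. The hard distributions are constructed in Section IV. Section V deals with orthogonal splits. Proofs are given in the Appendices.

## II. RANKING WITH LINEAR LEVEL SETS

### A. Setup

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$. Set $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ and $p=\mathbb P\{Y=1\}\in(0,1)$. For a measurable set $C$, write
$$\alpha(C)=\mathbb P\{X\in C\mid Y=-1\},\qquad \beta(C)=\mathbb P\{X\in C\mid Y=1\}.$$
The *upper level sets* of a scoring function $s$ are the sets $\{s>z\}$ and $\{s\ge z\}$ for $z\in[-\infty,\infty]$. The curve $\mathrm{ROC}(s,\cdot)$ consists of their points $(\alpha(C),\beta(C))$, with jumps filled by segments. The area under it is $\mathrm{AUC}(s)$. The curve $\mathrm{ROC}^*=\mathrm{ROC}(\eta,\cdot)$ dominates all others and has area $\mathrm{AUC}^*$. Given $p$, prescribing $\mathrm{ROC}^*$ is the same as prescribing the law $F$ of $\eta(X)$.

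**Definition 1** (Linear level sets). *Let $F$ be a law on $[0,1]$. The class $\mathcal P(d,F)$ consists of the laws of $(X,Y)$ such that:*

1. *$\eta(X)$ has law $F$;*
2. *on some convex set carrying $X$, every set $\{\eta>t\}$ is empty, full, or the trace of an open or closed half-space;*
3. *$X$ lies in $[-2^d,2^d]^d$ and has a density bounded by one.*

The last condition ensures that polynomially many digits of $X$ carry the relevant information.

*Remark 1.* (THE STATISTICAL PROBLEM IS EASY.) For each $t$, maximize the empirical version of $\mathbb E[(\mathbb I\{Y=1\}-t)\mathbb I\{X\in C\}]$ over half-spaces $C$. With $m$ examples, the regret is $e=O_{\mathbb P}(\sqrt{d/m})$ uniformly in $t$. Averaging the resulting indicators over $t$ estimates $\eta$ with $L_1$ error $O(\sqrt e)$, which bounds the AUC deficit by [1, Proposition 10]. The obstacles below are therefore purely computational.

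### B. Efficient algorithms

A *polynomial-time algorithm* is a randomized Turing machine which draws independent examples, reads as many binary digits of them as it wishes, and outputs a circuit computing a scoring function $\hat s$, all in time $d^{O(1)}$.

A *statistical query (SQ) algorithm of cost $N$* [16] adaptively submits at most $N$ functions $\varphi(x,y)$ with values in $[-1,1]$. For each, it receives a number within $1/N$ of $P\varphi=\mathbb E\varphi(X,Y)$. It must work for every choice of such answers. Its computations and its output are unrestricted.

### C. Hardness assumptions

An LWE sample [17] with modulus $q$ and secret $w\in\mathbb Z^n$ is a pair $(A,\langle w,A\rangle+E \bmod q)$. Here $A$ is uniform on $\mathbb Z_q^n$, and $E$ is an independent $\mathcal N(0,n)$ variable rounded to an integer. To *solve* LWE is to distinguish independent samples with a common random secret from uniform pairs, with advantage at least $1/4$ for all large $n$.

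**Assumption A** (Sparse secrets). *For every $K$ there is an integer $h\ge1$ such that circuits of size $n^{K\sqrt h}$ cannot solve LWE with $q=\lceil n^{K\sqrt h}\rceil$ and $w$ uniform among the vectors of $\{0,\pm1\}^n$ with $h$ nonzero entries.*

**Assumption B** (Standard LWE). *No polynomial-time algorithm solves LWE with $q=\lceil n^{\log n}\rceil$ and the entries of $w$ drawn independently from the error distribution.*

Assumption B follows from the worst-case quantum hardness of approximating lattice problems within quasi-polynomial factors [17]–[19]. We know of no such reduction for Assumption A. Sparse secrets with large moduli are used in homomorphic encryption [20] and have been studied cryptanalytically [21]. For fixed $h$, the attacks we know take time $n^{\Omega(h)}$, whereas the assumption only asks that the exponent grow faster than $\sqrt h$.

## III. THE ATTAINABLE ROC CURVE

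### A. Main result

Let $F$ have mean $p$. Consider the points of its support nearest to $p$ on each side,
$$t_-=\max(\operatorname{supp}F\cap[0,p]),\qquad t_+=\min(\operatorname{supp}F\cap[p,1]).$$
We assume throughout that $t_+<1$. This only excludes the case where all the mass of $[p,1]$ sits at $1$.

**Definition 2** (Attainable curve). *Set*
$$\kappa_\pm=\frac{(1-p)\,t_\pm}{p\,(1-t_\pm)},\qquad \ell_+(\alpha)=\kappa_+\alpha,\qquad \ell_-(\alpha)=1-\kappa_-(1-\alpha),$$
*and $\mathrm{ROC}^\circ=\min(\ell_+,\ell_-)$.*

If $p\in\operatorname{supp}F$, then $\mathrm{ROC}^\circ$ is the diagonal. Otherwise $\mathrm{ROC}^*$ has a corner at its farthest point from the diagonal, and $\kappa_+>1>\kappa_-$ are its one-sided slopes there.

**Theorem 3** (The curve is attainable). *For every $F$ there is an algorithm, running in time polynomial in $d$ and $1/\varepsilon$, which on every $P\in\mathcal P(d,F)$ outputs with probability at least $0.9$ a scoring function such that*
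$$\forall\alpha\in(0,1),\qquad \mathrm{ROC}(\hat s,\alpha)\ge\mathrm{ROC}^\circ(\alpha)-\varepsilon.$$

**Theorem 4** (The curve cannot be exceeded). *Fix $F$ and $\varepsilon>0$. Say that an algorithm succeeds in dimension $d$ if, on every $P\in\mathcal P(d,F)$, with probability at least $1/2$,*
$$\exists\alpha\in(0,1),\qquad \mathrm{ROC}(\hat s,\alpha)\ge\mathrm{ROC}^\circ(\alpha)+\varepsilon.$$

(i) *Under Assumption A, no polynomial-time algorithm succeeds in all large dimensions.*

(ii) *Unconditionally, there is $c>0$ such that, for large $d$, no SQ algorithm of cost $d^{\,c\log d/\log\log d}$ succeeds.*

*Both statements remain true if $\eta$ is required to be a nondecreasing function of a ratio $\langle u,x\rangle/\langle u',x\rangle$ with positive denominator.*

*Remark 2.* (AN EXAMPLE.) Let $F$ be uniform on $[0,1/4]\cup[3/4,1]$. Then $\mathrm{AUC}^*=11/12$. The ideal first split of TreeRank, $\{\eta>p\}$, has AUC $7/8$. The best AUC that can be guaranteed in polynomial time is $3/4$.

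*Remark 3.* (WHEN NOTHING IS LOST.) We have $\mathrm{ROC}^\circ=\mathrm{ROC}^*$ exactly when $F$ has at most two support points. This is the case of a single half-space with constant noise on each side.

### B. Consequences

**Corollary 5** (Smooth curves). *Suppose that $\mathrm{ROC}^*$ is differentiable on $(0,1)$, and let $\varepsilon>0$. Under Assumption A, no polynomial-time algorithm achieves $\mathrm{AUC}(\hat s)\ge1/2+\varepsilon$ with probability $1/2$ throughout $\mathcal P(d,F)$ for all large $d$.*

This covers every $F$ with a smooth positive density on a closed subinterval of $(0,1)$. Such laws satisfy the curvature condition of [1, Proposition 15], and their optimal AUC can be arbitrarily close to one.

**Corollary 6** (Massart noise). *Let $0<\rho\le1/2$ and $0<\varepsilon<\rho$. Under Assumption A, no polynomial-time algorithm learns half-spaces with Massart noise at most $\rho$ to error $\rho-\varepsilon$, even when the target has error at most $\varepsilon$.*

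The threshold $\rho$ matches the algorithm of [8]. It was obtained for SQ algorithms in [11], and up to a constant factor from subexponential LWE in [13].

### C. Hardness under the standard assumption

**Theorem 7.** *Let $c>0$. Under Assumption B, no polynomial-time algorithm achieves $\mathrm{AUC}^*-\mathrm{AUC}(\hat s)\le d^{-c}$ with probability $1/2$ for all large $d$, all $F$ with mean $1/2$, and all $P\in\mathcal P(d,F)$.*

The same holds for the sup-norm distance between ROC curves, which dominates the AUC deficit.

## IV. HIDING THE REGRESSION FUNCTION

A reduction which knew $\eta$ at its own examples could learn every level set by linear programming. It must therefore generate examples whose regression function has an exact geometric form, but whose values it does not know. We achieve this through erasures.

### A. An encoding with hidden erasures

Identify the circle with $\mathbb T=[-1/2,1/2)$. Fix $R\ge1$, $0<\theta\le1/10$ and $w\in\mathbb Z^n$ with $\|w\|_2\le R$. Note that $\|w\|_1\le R^2$. Let $L_w$ be the law of $(a,b)\in\mathbb T^{n+1}$, where $a$ is uniform and
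$$b=\langle w,a\rangle+e+J.$$
Here $e$ is independent and uniform on $[-\theta^3,\theta^3]$, and $J$ is the integer which brings $b$ into $\mathbb T$. As in [17], [22], this law is concentrated near parallel hyperplanes, indexed by $J$.

To encode $v\in[0,1]$, draw $\lambda$ uniformly on $[1,1+\theta]$ and form
$$Z=\lambda\,(a,\ b+\theta^2v). \tag{1}$$
This does not require knowledge of $w$. The *decoder* is the linear form
$$\xi(Z)=\theta^{-2}\big(Z_{n+1}-\langle w,Z_{1:n}\rangle\big)=\theta^{-2}\lambda\,(J+e+\theta^2v).$$
Distances between measures are in total variation. In this section and its proofs, $O(\cdot)$ hides absolute constants.

**Lemma 8** (Erasure).

(i) $\mathbb P\{J=0\}\ge1/(3R)$.

(ii) *If $J=0$, then $|\xi(Z)-v|\le3\theta$. Otherwise $|\xi(Z)|\ge1/(2\theta^2)$.*

(iii) *The measure $\mathbb P\{Z\in\cdot\,,J\ne0\}$ is within $O((n+R^2)\theta)$ of a measure $\nu_w$ of the same mass which does not depend on $v$.*

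The dilation fixes the central hyperplane and moves each of the others by much more than the message does. Blurring the outer layers by varying their spacing is an idea of [13]. Here the scales are separated so that every non-central layer forgets the message.

### B. From codewords to labeled examples

Let $(Q,V)$ be a random pair in $[0,1]^2$ with $\mathbb E[V\mid Q]=Q$. We reveal $Q$ and encode $V$ a number $T$ of times. The parameters satisfy
$$\theta\le\frac1{10T},\qquad d\ge2(n+2)^{2T},\qquad M:=(2R/\theta)^{6T}\le2^d-1. \tag{2}$$

> **EMBEDDING ALGORITHM**
>
> 1) **Input.** Take $T$ points $(a_i,b_i)$ of $\mathbb T^{n+1}$.
>
> 2) **Label.** Draw $(Q,V)$. Set $Y=1$ with probability $V$, and $Y=-1$ otherwise.
>
> 3) **Encoding.** Encode $V$ by (1) with each input point and independent dilations, obtaining $Z_1,\dots,Z_T$.
>
> 4) **Lifting.** Form $\Phi=(1,Q)\otimes\bigotimes_{i\le T}(1,Z_i)^{\otimes2}$, padded with zeros to length $d$.
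>
> 5) **Output.** Return $(X,Y)$, where $X=M\Phi+U$ and $U$ is independent and uniform on $[0,1]^d$.

**Proposition 9.** *Assume (2), and set $\delta=T(n+R^2)\theta$.*

(i) *Let the inputs be independent with laws $L_{w_1},\dots,L_{w_T}$, where $\|w_i\|_2\le R$. Set*
$$\zeta=\prod_{i\le T}\mathbb P\{J_i\ne0\}\le e^{-T/(3R)},\qquad F=\zeta\,\mathrm{Law}(Q)+(1-\zeta)\,\mathrm{Law}(V).$$
*The output law is within $O(\delta)$ of some $P_{\mathbf w}\in\mathcal P(d,F)$. The regression function of $P_{\mathbf w}$ is a nondecreasing function of a ratio of linear forms with positive denominator.*

(ii) *Let the inputs be independent and uniform. The output law is within $O(\delta)$ of the law $P_0$ of a pair for which $\mathbb P\{Y=1\mid X,Q\}=Q$.*

*Remark 4.* (THE ROLE OF SPARSITY.) For secrets of weight $h$, taking $T=O(\sqrt h)$ makes $\zeta$ small. The dimension is then $n^{O(\sqrt h)}$, while there are about $n^h$ secrets. Polynomial liftings with this square-root saving also underlie [10], [14], [15].

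### C. Prescribing the optimal curve

It remains to split a given $F$ so that the revealed variable is nearly confined to $[t_-,t_+]$.

**Lemma 10.** *For every $F$ and $\zeta\in(0,1)$ there is a pair $(Q,V)$ with $\mathbb E[V\mid Q]=Q$ and $\zeta\,\mathrm{Law}(Q)+(1-\zeta)\,\mathrm{Law}(V)=F$, such that*
$$\mathbb E(Q-t_+)_++\mathbb E(t_--Q)_+\longrightarrow0\qquad\text{as }\zeta\to0.$$

## V. ORTHOGONAL SPLITS

The trees of [1] are oriented: scores decrease from the leftmost leaf to the rightmost. Kalai [6] showed that regression functions given by such trees on the Boolean cube can be learned efficiently. Section V-B of [1] proposes allowing other orders of the leaves. We show that this freedom makes learning hard for the simplest trees.

**Definition 11** (Comb). *A comb, or probabilistic decision list, on $\{0,1\}^d$ examines certain coordinates in a fixed order. It returns a value attached to the first coordinate equal to one, or a default value if there is none.*

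The level sets of a comb are Boolean decision lists, and hence half-spaces.

**Theorem 12.** *Let $d$ be large and let $1\le r\le\log d$ be an integer. For every SQ algorithm of cost $d^{r/9}$, there is a distribution whose regression function is a comb with values in $\{0,1/2,1\}$, such that*
$$\mathrm{AUC}^*\ge\tfrac12+\tfrac12(\log d)^{-5r},$$
*while, for some valid answers to the queries, with probability greater than $1/2$,*
$$\sup_{\alpha}|\mathrm{ROC}(\hat s,\alpha)-\alpha|\le20\,d^{-r/9}.$$

*Remark 5.* (LEARNING THE PROBABILITIES.) Take $r$ to be a small multiple of $\log d/\log\log d$. For every $c>0$, an AUC deficit of $d^{-c}$ then requires cost $d^{\Omega(\log d/\log\log d)}$. By [1, Proposition 10], so does estimating $\eta$ to inverse-polynomial $L_1$ error. Thus the ordering condition of [7] cannot be removed for SQ algorithms.

## VI. CONCLUSION

Linear level sets make ranking statistically easy, but what can be computed is governed by the gap in the range of $\eta$ around its mean. A theory of efficient ranking with linear splits therefore needs a further hypothesis, such as the Lipschitz condition of [6]. Smoothness of the optimal ROC curve cannot replace it.

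Two questions remain open here. We do not know whether the constant gap of Theorem 4 follows from worst-case lattice assumptions, or whether Theorem 12 extends beyond statistical queries.

## APPENDIX A - AUXILIARY RESULTS

For a measurable set $C$, define
$$\Lambda_+(C)=\mathbb E\big[(\mathbb I\{Y=1\}-t_+)\,\mathbb I\{X\in C\}\big],\qquad \Lambda_-(C)=\mathbb E\big[(t_--\mathbb I\{Y=1\})\,\mathbb I\{X\notin C\}\big].$$
Conditioning on $Y$ gives
$$\Lambda_\pm(C)=p(1-t_\pm)\,\{\beta(C)-\ell_\pm(\alpha(C))\}. \tag{3}$$

**Theorem 13** ([8]; [9, Theorem 1.8]). *Let $X$ have $k$-bit rational coordinates. Suppose that $\mathbb P\{Y\ne f(X)\mid X\}\le\rho<1/2$, where $f$ is the sign of an affine function. For $\gamma>0$, there is an algorithm using $\mathrm{poly}(d/\gamma)$ examples and time $\mathrm{poly}(d,k,1/\gamma)$ which, with high probability, returns an efficiently computable classifier of error at most $\rho+\gamma$.*

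The next lemma is the usual SQ argument [23], applied to all thresholds of the output.

**Lemma 14.** *Let $N\ge20$. Let $P_\sigma$ be a random law such that $\mathbb E_\sigma|P_\sigma\varphi-P_0\varphi|\le N^{-3}$ whenever $|\varphi|\le1$. For every SQ algorithm of cost $N$, there are a value of $\sigma$ and valid answers for $P_\sigma$ such that, with probability greater than $1/2$,*
$$|P_\sigma\{X\in C,Y=y\}-P_0\{X\in C,Y=y\}|\le2/N$$
*for both labels $y$ and all upper level sets $C$ of $\hat s$.*

*Proof:* Fix the random bits of the algorithm and run it with the answers $P_0\varphi$. Its queries and output do not depend on $\sigma$. For each $y$, the quantiles of $\hat s$ provide at most $2\lceil N\rceil+2$ upper level sets which bracket all the others to within $1/N$ for the measure $P_0\{X\in\cdot\,,Y=y\}$. Add the corresponding indicators to the queries, giving at most $6N$ functions.

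By Markov's inequality, with probability at least $1-6/N$ over $\sigma$, all their expectations under $P_\sigma$ and $P_0$ differ by at most $1/N$. On this event, an oracle answering $P_0\varphi$ whenever that is valid reproduces the run, and bracketing gives the bound. Average over the random bits to choose $\sigma$. ∎

## APPENDIX B - PROOFS

### Proof of Theorem 3

If $t_-=t_+$, output a constant. Otherwise set $\gamma=\varepsilon p(1-t_+)/8$, where we may assume $\varepsilon\le1$. Moving $t_\pm$ into the gap by at most $\gamma$ makes them dyadic and changes $\Lambda_\pm$ by at most $\gamma$. Put $t=(t_-+t_+)/2$ and $\Delta=(t_+-t_-)/2$.

Randomize each label into $Y'\in\{-1,1\}$ with conditional mean $\mathbb I\{Y=1\}-t$. Then $\mathbb E[Y'\mid X]=\eta(X)-t$ has absolute value at least $\Delta$, and its sign is given by a half-space. This is Massart noise with $\rho=(1-\Delta)/2$, and it remains so after conditioning on $X\in W$ for any set $W$.

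Start with $W=\mathbb R^d$. In each round, estimate $\mathbb P\{X\in W\}$ within $\gamma$, and stop if the estimate is below $2\gamma$. Otherwise sample from $W$ by rejection and apply Theorem 13 with accuracy $\gamma/2$, after truncating the inputs to $k$ fractional digits. By condition 3 of Definition 1, truncation moves a point across the separating hyperplane with probability at most $2^{O(d^2)-k}/\gamma$. A polynomial $k$ makes this negligible over the whole sample. We obtain a classifier $f$ of error at most $\rho+\gamma$, that is,
$$\mathbb E[(\eta(X)-t)f(X)\mid X\in W]\ge\Delta-2\gamma.$$
For $\sigma=\pm1$, let
$$e_\sigma=\mathbb E\big[\{\sigma(\eta(X)-t)-\Delta+4\gamma\}\,\mathbb I\{f(X)=\sigma\}\mid X\in W\big].$$
Then $e_1+e_{-1}\ge2\gamma$. Estimating both within $\gamma/4$, we find $\sigma$ with $e_\sigma\ge\gamma/2$. The integrand is at most $2$, so $B=W\cap\{f=\sigma\}$ has conditional mass at least $\gamma/4$. The mean of $\eta$ on $B$ is at least $t_+-4\gamma$ if $\sigma=1$, and at most $t_-+4\gamma$ if $\sigma=-1$. Give $B$ the sign $\sigma$ and remove it from $W$.

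After $O(\gamma^{-1}\log(1/\gamma))$ rounds, the rem&zwnj;aining mass is at most $3\gamma$. Repetition and validation make all steps succeed with total probability $0.9$. Let $C$ be the union of the positive parts. For the original $t_\pm$, we have $\Lambda_\pm(C)\ge-8\gamma$. By (3), $\beta(C)\ge\ell_\pm(\alpha(C))-\varepsilon$ for both signs. Since $\ell_+(0)=0$ and $\ell_-(1)=1$, the first segment of the ROC curve of $\mathbb I_C$ lies above $\ell_+-\varepsilon$, and the second lies above $\ell_--\varepsilon$. ∎

### Proof of Lemma 8

(i) The variable $D=\langle w,a\rangle+e$ has a symmetric log-concave density and variance at most $R^2/6$. Chebyshev's inequality gives $\mathbb P\{|D|\le R\}\ge5/6$. The function $x\mapsto\mathbb P\{|D|\le x\}$ is concave, so $\mathbb P\{J=0\}=\mathbb P\{|D|\le1/2\}\ge5/(12R)$.

(ii) If $J=0$, then $|\xi-v|\le\theta+(1+\theta)\theta\le3\theta$. Otherwise $|J+e+\theta^2v|\ge1-2\theta^2\ge1/2$.

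(iii) We may assume $w\ne0$, since otherwise $J=0$. Condition on $e$ and put $m=e+\theta^2v$, so that $|m|\le2\theta^2$. Let $\omega$ be Lebesgue measure on $\mathbb R^{n+1}$ divided by $\theta$. For $j\ne0$, define
$$D_j=\{a\in\mathbb T^n:J=j\}\times[1,1+\theta],\qquad c_j=1+m/j,$$
$$\Psi_j(a,\lambda)=\lambda\,(a,\langle w,a\rangle+j),\qquad \Theta_j(a,\lambda)=(a/c_j,\ c_j\lambda).$$
On $D_j$, we have $Z=\Psi_j(\Theta_j(a,\lambda))$. Define $\nu_w$ by summing over $j\neq0$ the images of $\omega|_{D_j}$ under $\Psi_j$, and averaging over $e$. It has the right mass and does not depend on $v$. It suffices to compare $\omega|_{D_j}$ with its image under $\Theta_j$.

Let $D_j'=D_j\cap\Theta_j^{-1}(D_j)$. The Jacobian of $\Theta_j$ is $c_j^{1-n}$. Hence the minimum of these two measures has mass
$$\min(1,c_j^{1-n})\,\omega(D_j')\ge(1-2n\theta^2)\,\omega(D_j').$$
We have $|c_j-1|\le2\theta^2$ and $|1/c_j-1|\le4\theta^2$. A point of $D_j\setminus D_j'$ therefore satisfies one of the following conditions:

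- some $a_i$ is within $2\theta^2$ of $\pm1/2$;
- $\lambda$ is within $4\theta^2$ of an endpoint of its range;
- $\langle w,a\rangle+e$ is within $2R^2\theta^2$ of $\mathbb Z+1/2$.

These events do not depend on $j$. Their probabilities are at most $4n\theta^2$, $8\theta$ and $4R^2\theta^2$, the last because $\langle w,a\rangle$ is uniform modulo one. Summing over the disjoint sets $D_j$ proves the claim. ∎

### Proof of Proposition 9

For (ii), define $P_0$ by encoding $0$ in place of $V$ at step 3. Shifting a uniform $b_i$ by $\theta^2V$ changes its law by at most $\theta^2$, so the total error is at most $T\theta^2$.

We turn to (i). Let $\mathcal E$ be the event that $J_i\ne0$ for all $i$. It is independent of $(Q,V)$ and has probability $\zeta$, which is bounded by Lemma 8(i). Set $\tilde V=Q$ on $\mathcal E$ and $\tilde V=V$ otherwise. Then $\tilde V$ has law $F$.

**Changing the label.** Draw a new label $\tilde Y$, equal to $1$ with probability $\tilde V$. Outside $\mathcal E$, the pairs $(X,Y)$ and $(X,\tilde Y)$ have the same law. On $\mathcal E$, conditionally on $(Q,V)$, Lemma 8(iii) lets us replace the law of $(Z_1,\dots,Z_T)$ by $\nu_{w_1}\otimes\dots\otimes\nu_{w_T}$ at cost $O(\delta)$. After this replacement, the codewords are independent of $(Q,V)$. Given $Q$ and the codewords, either label then equals $1$ with probability $Q$. Thus the laws of $(X,Y)$ and $(X,\tilde Y)$ are $O(\delta)$ apart.

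**A rational decoder.** Let $\xi_i$ be the decoder for $w_i$ applied to $Z_i$. Put
$$g_i=\frac1{1+\xi_i^2},\qquad S_0=\frac{\theta Q+\sum_ig_i\xi_i}{\theta+\sum_ig_i}.$$
By Lemma 8(ii), $g_i\ge1/5$ when $J_i=0$. When $J_i\ne0$, we have $g_i|\xi_i-x|\le3\theta^2$ for every $x\in[0,1]$. On $\mathcal E$, this gives $|S_0-Q|\le3T\theta$. Outside $\mathcal E$, it gives $|S_0-V|\le3\theta+5(\theta+3T\theta^2)$. In both cases,
$$|S_0-\tilde V|\le10T\theta\le1.$$

**Linearization.** Multiply the numerator and denominator of $S_0$ by $\prod_i(1+\xi_i^2)$. They become polynomials of degree at most one in $Q$ and at most two in each $Z_i$. Hence they equal $\langle u,\Phi\rangle$ and $\langle u',\Phi\rangle$ for fixed vectors $u,u'$, and $\langle u',\Phi\rangle\ge\theta$. The coefficients of $\xi_i$ have $\ell_1$ norm at most $2R^2/\theta^2$, so
$$\|u\|_1,\ \|u'\|_1\le(T+1)(8R^4/\theta^4)^T\le\Gamma:=(2R/\theta)^{4T}.$$
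Since $M\ge4\Gamma/\theta^2$, we have $\langle u',X\rangle\ge M\theta-\Gamma\ge3\Gamma/\theta$. On the convex set $\{\langle u',x\rangle>0\}$, define $S(x)=\langle u,x\rangle/\langle u',x\rangle$. As $|S_0|\le2$,
$$|S(X)-S_0|=\frac{|\langle u,U\rangle-S_0\langle u',U\rangle|}{\langle u',X\rangle}\le\theta.$$
Consequently $|S(X)-\tilde V|\le11T\theta$.

**The exact law.** The coordinates of $\Phi$ lie in $[-1,1]$, so $X$ satisfies condition 3 of Definition 1. The vectors $u,u'$ are not proportional, because the rational function $S_0$ is not constant. Since $X$ has a density, the distribution function $F_S$ of $S(X)$ is continuous.

Let $F^{-1}$ be the quantile function of $F$. Define $P_{\mathbf w}$ by the marginal of $X$ and the regression function
$$\eta=F^{-1}\circ F_S\circ S.$$
Then $\eta(X)$ has law $F$. The nontrivial level sets of $\eta$ are of the form $\{\langle u-cu',x\rangle>0\}$ or $\{\langle u-cu',x\rangle\ge0\}$. Thus $P_{\mathbf w}\in\mathcal P(d,F)$.

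The monotone coupling of two laws on the line minimizes the mean absolute difference, so $\mathbb E|\eta(X)-S(X)|\le\mathbb E|\tilde V-S(X)|$. It follows that $\mathbb E|\eta(X)-\tilde V|\le22T\theta$. This bounds the distance between $P_{\mathbf w}$ and the law of $(X,\tilde Y)$. ∎

### Proof of Lemma 10

If $F$ is a point mass, take $Q=V=p$. Otherwise, the mean of $F^{-1}$ over $[x,x+\zeta]$ is continuous in $x$. It is below $p$ at $x=0$ and above $p$ at $x=1-\zeta$. Choose an interval $I$ of this form with mean $p$, and let $Q$ be $F^{-1}$ evaluated at a uniform point of $I$.

Let $m_-<m_+$ be the means of $F^{-1}$ on the two components of $[0,1]\setminus I$. Then $m_-\le Q\le m_+$. Given $Q$, select the upper component with probability $(Q-m_-)/(m_+-m_-)$, and the lower one otherwise. Let $V$ be $F^{-1}$ at a uniform point of the selected component. Then $\mathbb E[V\mid Q]=Q$. Since $F^{-1}$ also has mean $p$ on $[0,1]\setminus I$, each component is selected with overall probability proportional to its length. This proves the mixture identity.

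Suppose that $t_-<p<t_+$. Then $I$ contains the point $F([0,p])$, at which $F^{-1}$ has one-sided limits $t_-$ and $t_+$. The convergence follows.

Suppose instead that $t_-=t_+=p$, and let $\gamma>0$. If $\zeta<F([p-\gamma,p+\gamma])$, then $Q$ cannot take values both below $p-\gamma$ and above $p+\gamma$. So one of $\mathbb E(Q-p)_+$ and $\mathbb E(p-Q)_+$ is at most $\gamma$. These two quantities are equal, which concludes the proof. ∎

### Proof of Theorem 4

We first check that the embedding can be run on ordinary LWE samples.

**Lemma 15.** *Fix integers $K,T\ge1$. Let $d$ be polynomial in $n$, with $d\ge2(n+2)^{2T}$ and $d\ge T(n+R^2)$. Set $\theta=d^{-K-2}$ and let $q\ge d^{4K+8}$. Given the draws of $(Q,V,Y)$, one can produce $2d^K$ examples in time $d^{O(K)}(\log q)^{O(1)}$ with the following properties as $n\to\infty$.*

- *From LWE samples with $\|w\|_2\le R$, they are within $o(1)$ of an i.i.d. sample of $P_{(w,\dots,w)}$.*
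- *From uniform pairs, they are within $o(1)$ of an i.i.d. sample of $P_0$.*

*Proof:* Condition (2) holds for large $n$. Given a pair $(A,B)$, draw $(U',U'')$ uniformly in $[0,1)^{n}\times[0,1)$ and $e$ uniformly in $[-\theta^3,\theta^3]$. Set
$$a=(A+U')/q,\qquad b=(B+U'')/q+e\pmod1.$$
A uniform pair becomes a uniform point. For an LWE sample with $|E|\le n$, the variable $a$ is uniform, and $b-\langle w,a\rangle$ is $e$ shifted by at most $(n+1+R^2)/q$ modulo one. The law of $(a,b)$ is thus within $O((n+R^2)/(q\theta^3))+e^{-\Omega(n)}$ of $L_w$. With Proposition 9, the total error over all examples is $O(1/d)+o(1)$.

Finite precision suffices. The only discontinuous operation is reduction modulo one, and with $k$ digits it is ambiguous with probability $O(n2^{-k})$. An $\ell_1$ error $\gamma$ in $M\Phi$ changes the law of $X$ by at most $\gamma$, because of the uniform term $U$. Since $M\le2^d$, we may take $k=O(d)$. The digits of $U$ are generated as they are needed. ∎

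**Parameters.** Let $\varepsilon_0=p(1-t_+)\varepsilon$. By (3), if $\mathrm{ROC}(\hat s,\cdot)$ exceeds $\mathrm{ROC}^\circ$ by $\varepsilon$ somewhere, then some upper level set $C$ of $\hat s$ satisfies
$$\max\{\Lambda_+(C),\Lambda_-(C)\}\ge\varepsilon_0. \tag{4}$$
Choose $\zeta_0\in(0,1)$ so that the sum in Lemma 10 is at most $\varepsilon_0/3$ for all $\zeta\le\zeta_0$.

We use secrets in $\{0,\pm1\}^n$ of weight $h$, with $R=\sqrt h$ and $T=\lceil3\sqrt h\log(1/\zeta_0)\rceil$. By symmetry, the erasure probability $\zeta\in(0,\zeta_0]$ is the same for all such secrets. Take the pair $(Q,V)$ which Lemma 10 provides for this $\zeta$. Every $P_{\mathbf w}$ then belongs to $\mathcal P(d,F)$, whereas under $P_0$,
$$\Lambda_\pm(C)\le\varepsilon_0/3\qquad\text{for every set }C. \tag{5}$$

**Part (i).** Suppose that an algorithm succeeds in time $d^K$. Set $d=2(n+2)^{2T}$, and run the algorithm for at most that time on the examples of Lemma 15. On further examples, compute the largest empirical value of $\Lambda_\pm$ over the upper level sets of $\hat s$. Declare "LWE" if it is at least $2\varepsilon_0/3$.

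These sets form a chain. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\varepsilon_0^{-2})$ examples therefore give uniform error below $\varepsilon_0/3$ with probability $0.95$. By (4) and (5), the distinguishing advantage is at least $0.4-o(1)$. The draws of $(Q,V,Y)$ and all random bits are independent of the LWE instance. By averaging, they can be fixed in a circuit without reducing the advantage.

For large $n$, both the circuit size $d^{O(K)}$ and the required modulus $d^{4K+8}$ are at most $n^{K'\sqrt h}$. Here $K'$ depends on $K$ and $\zeta_0$, but not on $h$. This contradicts Assumption A with constant $K'$.

**Part (ii).** Take $n=h^2$ and $\theta=h^{-h/5}$. Let $w_1,\dots,w_T$ be independent and uniform among the secrets of weight $h$, of which there are at least $h^h$.

Identify $L_w$ with its density on $\mathbb T^{n+1}$. For $w\ne w'$ and uniform $(a,b)$, the variables $b-\langle w,a\rangle$ and $b-\langle w',a\rangle$ are independent and uniform modulo one. The functions $L_w-1$ are thus orthogonal, with squared norms at most $\theta^{-3}$. For $|\varphi|\le1$, Bessel's inequality gives
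$$\mathbb E_w|\langle\varphi,L_w-1\rangle|\le(\theta^3h^h)^{-1/2}=h^{-h/5}.$$

A query on the output of the embedding induces a function of its $T$ inputs, also bounded by one. Replace these inputs by uniform points one at a time, conditioning at each step on the other secrets. With Proposition 9, we obtain for large $h$
$$\mathbb E_{\mathbf w}|P_{\mathbf w}\varphi-P_0\varphi|\le Th^{-h/5}+O(Th^2h^{-h/5})\le N^{-3},\qquad N=h^{h/20}.$$
By Lemma 14 and (5), for some $\mathbf w$ the output of an algorithm of cost $N$ has, with probability greater than $1/2$, $\Lambda_\pm(C)\le\varepsilon_0/3+2/N<\varepsilon_0$ on all its upper level sets. This excludes (4).

Finally, given $d$, choose the largest $h$ with $2(h^2+2)^{2T}\le d$. Then $\sqrt h\log h\asymp\log d$, so $\log N\asymp(\log d)^2/\log\log d$. Moreover $\log M$ is polylogarithmic in $d$, so (2) holds. ∎

### Proof of Corollaries 5 and 6

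If $t_-<p<t_+$, then $\mathrm{ROC}^*$ has a corner at $\alpha(\{\eta>p\})\in(0,1)$. Differentiability therefore forces $\mathrm{ROC}^\circ$ to be the diagonal. An AUC of $1/2+\varepsilon$ requires exceeding the diagonal by $\varepsilon$ somewhere, so Corollary 5 follows from Theorem 4.

For Corollary 6, take $F=(1-\varepsilon)\,\mathrm{Bernoulli}(\rho)+\varepsilon\,\delta_\rho$, where $\delta_\rho$ is the point mass at $\rho$. Then $p=t_\pm=\rho$. The half-space $\{\eta>\rho\}$ has noise rate at most $\rho$ and error $\rho\varepsilon$. A classifier which is positive on $C$ has error
$$\rho(1-\beta(C))+(1-\rho)\alpha(C)\ge\rho-\rho\{\beta(C)-\alpha(C)\}.$$
Error at most $\rho-\varepsilon$ would give $\beta(C)-\alpha(C)\ge2\varepsilon$, contrary to Theorem 4. ∎

### Proof of Theorem 7

Take $T=1$, $Q=1/2$ and $V$ uniform on $\{0,1\}$. With probability $1-o(1)$, the secret has norm at most $R=n^{3/2}$. Under $P_w$,
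$$\mathrm{AUC}^*=1-\frac{\zeta^2}2\ge\frac12+\frac{1-\zeta}2\ge\frac12+\frac1{6R}.$$
Choose $d\ge n^4$, polynomial in $n$, with $d^{-c}\le1/(12R)$. On $P_w$, the supposed algorithm reaches AUC $1/2+1/(12R)$ with probability at least $1/2$. Under $P_0$, the label is independent of $X$, so every scoring function has AUC $1/2$. With $O(R^2)$ further examples, an empirical estimate of the AUC separates these cases with probability $0.95$.

The modulus exceeds every fixed power of $d$ for large $n$, so Lemma 15 applies. It gives a polynomial-time distinguisher with advantage $0.4-o(1)$, contradicting Assumption B. ∎

### Proof of Theorem 12

Set
$$L=\lceil r\log_2d\rceil,\qquad k=2r+1+8r^2L,\qquad \varepsilon=(\log d)^{-5r}.$$
For large $d$, we have $\varepsilon(k+1)^r\le1$. We first construct a law on $k$ bits, divided into $2r+1$ *guard bits* and $L$ blocks of $8r^2$ bits. Write $\chi_A(z)=(-1)^{\sum_{i\in A}z_i}$. For signed measures, $\equiv$ means equality of the integrals of all polynomials of degree at most $r$.

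**One block.** We use the interpolation nodes of Špalek [24], rescaled. The mean of a polynomial of degree at most $r$ over the strings of weight $j$ is a polynomial of degree at most $r$ in $j$ [25]. Extrapolate its value at $0$ from the nodes $1$ and $8j^2$, $1\le j\le r$. The Lagrange coefficient of the node $1$ is positive. That of $8j^2$ has absolute value
$$\frac1{8j^2-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac2{8j^2-1}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{7j^2}.$$
These bounds sum to less than $1/2$. Separating positive and negative coefficients gives nonnegative measures $\mu_+,\mu_-$ on nonzero strings such that $\delta_0\equiv\mu_+-\mu_-$, where $\mu_-$ has mass at most $1/2$.

**Hiding the label.** The next step is a dual form of Beigel's alternating construction [26]; see also [27]. On the $L$ blocks, let
$$\psi=\delta_0^{\otimes L}+\sum_{i=1}^L(-1)^i\,\mu_-^{\otimes(i-1)}\otimes\mu_+\otimes\delta_0^{\otimes(L-i)}.$$
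The $i$-th term is carried by the strings whose last nonzero block is the $i$-th. The terms therefore have disjoint supports, and $\|\psi\|_1\ge1$. Since $\delta_0-\mu_+\equiv-\mu_-$, the sum telescopes to $\psi\equiv(-1)^L\mu_-^{\otimes L}$. Extend $\psi$ by setting all guard bits to zero. Then
$$|\psi(\chi_A)|\le2^{-L}\qquad\text{for }|A|\le r. \tag{6}$$

Define a comb which first examines the guard bits, and returns $1/2$ if one of them is set. It then examines the blocks in the order $L,\dots,1$. On finding a one in block $i$, it returns $1$ if $i$ is even and $0$ if $i$ is odd. Its default value is $1$. On the support of $\psi$, this regression function satisfies $2\eta-1=\operatorname{sign}\psi$.

**Hiding the marginal.** Put $\nu=|\psi|/\|\psi\|_1$. Let $\pi$ be uniform on the strings whose guard bits have odd parity. Any $2r$ bits are uniform under $\pi$, so the $\chi_A$ with $|A|\le r$ are orthonormal for $\pi$. Define
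$$\mu=\varepsilon\nu+\Big(1-\varepsilon\sum_{|A|\le r}\nu(\chi_A)\,\chi_A\Big)\pi.$$
The sum has at most $(k+1)^r\le1/\varepsilon$ terms, so the factor in parentheses is nonnegative. By orthonormality, $\mu$ has mass one and $\mu(\chi_A)=0$ for $1\le|A|\le r$.

Draw $Z$ from $\mu$, and draw $Y$ according to the comb. Since $\eta=1/2$ on the support of $\pi$, (6) gives
$$|\mathbb E[Y\chi_A(Z)]|\le\varepsilon2^{-L}\qquad\text{for }|A|\le r. \tag{7}$$
Let $g_+=\beta(\{\eta=1\})$ and $g_-=\alpha(\{\eta=0\})$. Then $pg_++(1-p)g_-=\varepsilon$, so one of them is at least $\varepsilon$. Hence
$$\mathrm{AUC}^*=1-\tfrac12(1-g_+)(1-g_-)\ge\tfrac12(1+\varepsilon).$$

**Hiding the coordinates.** Take $k$ disjoint groups of $m=\lfloor d/k\rfloor$ coordinates. Place the $i$-th bit of $Z$ at an independent uniform position $\sigma(i)$ of the $i$-th group, and fill all other coordinates with fair bits. This defines $P_\sigma$, whose regression function is still a comb. Let $P_0$ be uniform on $\{0,1\}^d\times\{-1,1\}$.

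For $|\varphi|\le1$ and $e\in\{0,1\}$, write $\hat\varphi(B,e)=P_0(\varphi\,\chi_B\,y^e)$. Fourier expansion gives
$$P_\sigma\varphi-P_0\varphi=\sum_{(A,e)\ne(\emptyset,0)}\mathbb E[Y^e\chi_A(Z)]\ \hat\varphi(\sigma(A),e).$$
By (7) and the moments of $\mu$, the terms with $|A|\le r$ contribute at most $2^{-L}\le d^{-r}$ in absolute value. The set $\sigma(A)$ is uniform among $m^{|A|}$ distinct sets. Parseval's identity therefore gives $\mathbb E_\sigma|\hat\varphi(\sigma(A),e)|\le m^{-|A|/2}$. For large $d$, we have $k/\sqrt m\le d^{-1/3}$, and so
$$\mathbb E_\sigma|P_\sigma\varphi-P_0\varphi|\le d^{-r}+2\sum_{j>r}\big(k/\sqrt m\big)^j\le d^{-r/3}.$$

Apply Lemma 14 with $N=d^{r/9}$. Under the resulting $P_\sigma$, we have $|p-1/2|\le2/N$. For every upper level set $C$ of $\hat s$, both $\alpha(C)$ and $\beta(C)$ are within $10/N$ of $P_0\{X\in C\}$. The ROC curve of $\hat s$ is thus within $20/N$ of the diagonal. ∎
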